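# Bandwidth selection for nonparametric quantile regression when curvature or sparsity does not exist

Claude

*Autonomous unpublished manuscript*

**Abstract** Plug-in bandwidths for local linear quantile regression are built from the curvature of the quantile function and from the sparsity. We study what can be achieved when these quantities need not exist. The covariate is univariate and the quantile function is only assumed continuous. The design density and the conditional density are only assumed bounded, and bounded away from zero (the latter near the quantile). Bandwidths range over $[n^{-1+\eta},n^{-\eta}]$ for a small fixed $\eta$. We construct a selector whose root mean integrated squared error exceeds that of the best bandwidth by at most a constant times the best error attainable with $n\log n$ observations. This selector is asymptotically optimal if either the quantile function is twice continuously differentiable or the conditional density is continuous along the quantile curve. If both conditions are dropped, no selector is asymptotically optimal for every distribution, and $\log n$ cannot be replaced by a sequence of larger order. For $L_2$ smoothness $\beta\le2$ and $\eta<\beta/(4\beta+2)$, the minimax excess error has exact order $(n\log n)^{-\beta/(2\beta+1)}$.

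**Keywords** Quantile regression · Bandwidth · Oracle inequality · Minimax regret

**Mathematics Subject Classification** 62G08 · 62G20

## 1 Introduction

A main attraction of quantile regression is that it asks little of the error distribution. The theory behind the choice of its smoothing parameter asks much more. Consider the model

$$Y=q(X)+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau,$$

where $\tau\in(0,1)$ is fixed. The covariate has density $g$ on $[0,1]$, and $f(y|x)$ and $F(y|x)$ denote the conditional density and distribution function of $Y$. Put $\psi_\tau(r)=\tau-\mathbb I(r<0)$ and $\rho_\tau(r)=r\psi_\tau(r)$. Given $n$ independent observations, the local linear estimator $\widehat q_h(x)$ is the first coordinate of a minimizer in $\theta\in\mathbb R^2$ of

$$\sum_{i}\rho_\tau\Big(Y_i-\theta_1-\theta_2\frac{X_i-x}{h}\Big)K\Big(\frac{X_i-x}{h}\Big).\tag{1}$$

Write $\|\phi\|^2=\int\phi^2g$. In smooth models the mean integrated squared error (MISE) satisfies

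$$\mathbb E\|\widehat q_h-q\|^2\cong\frac{h^4}{4}\Big(\int u^2K\Big)^2\int q''(x)^2g(x)\,dx+\frac{\tau(1-\tau)\int K^2}{nh}\int\frac{dx}{f(q(x)|x)^2},\tag{2}$$

see Fan et al. (1994) and Yu and Jones (1998). The two unknown integrals are the curvature and the integrated squared sparsity. Conde-Amboage and Sánchez-Sellero (2019) estimate both nonparametrically, in order to free the plug-in rule from restrictions on the error distribution. Their analysis uses four derivatives of the quantile function in $x$ and in $\tau$.

The MISE and its minimum make sense without any derivative, but (2) does not. The curvature is lost as soon as $q$ has a corner. The sparsity is lost if the density jumps at the quantile, and regression quantiles then have non-normal limits (Knight 1998). In density estimation, Stone (1984) showed that cross-validation is asymptotically optimal for every bounded density. Härdle and Marron (1985) proved a corresponding result for mean regression under Hölder conditions. It is natural to ask whether quantile regression has a selector that is as generally valid.

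The closest results we know do not settle this. Abberger (1998) proposed cross-validation with the loss $\rho_\tau$, and Li et al. (2021) developed its asymptotic optimality theory under smoothness assumptions. The excess of that loss is a squared error weighted by the conditional density, so under heteroscedasticity it is a different criterion from the MISE. Rules based on comparing estimators (Spokoiny et al. 2013, and Chichignoud and Loustau 2015 for smooth robust losses) adapt to unknown smoothness, but do not have leading constant one.

We assume only that $q$ is continuous, that $g$ and $f$ are bounded, and that they are bounded away from zero ($f$ near the quantile). Fix $\eta\in(0,1/6)$ and let

$$\mathcal H_n=[n^{-1+\eta},n^{-\eta}].$$

Let $R_N(h)$ be the square root of the exact MISE for a sample of size $N$. To keep it finite, the estimator is truncated to $[-N,N]$. Define

$$R^*_n=\inf_{h\in\mathcal H_n}R_n(h),\qquad R^*_{n,L}=\inf_{h\in\mathcal H_n}R_{\lceil nL\rceil}(h).$$

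A selector $\widehat h$ is called *asymptotically optimal* if $R_n(\widehat h)/R_n^*\to1$ in probability. Under these assumptions we prove the following.

1. There is a selector for which, with probability tending to one,
$$R_n(\widehat h)\le R_n^*+C\,R^*_{n,\log n}.\tag{3}$$
2. The same selector is asymptotically optimal if *either* $q$ is twice continuously differentiable *or* $f$ is continuous along the graph of $q$. It need not be told which.
3. No selector is asymptotically optimal for every distribution in the model. Thus Stone's theorem has no full analogue here.
4. No selector satisfies (3) uniformly over the model with $\log n$ replaced by a sequence of larger order. We also obtain the exact minimax order of $R_n(\widehat h)-R_n^*$ over smoothness classes.

The passage from $n$ to $n\log n$ is known in the estimation of nonsmooth functionals. We borrow two ideas from that literature: unbiased estimation of a trigonometric or polynomial approximation, and priors with matching moments (Lepski et al. 1999; Cai and Low 2011; Han et al. 2020). Hao and Orlitsky (2020) give comparisons with an enlarged sample for functionals of discrete distributions. In those problems the nonsmooth function is known. Here it is the unknown inverse of an estimating equation, and our main new tool, identity (5), deals with this. It is related to the exact density of regression quantiles in Koenker and Bassett (1978).

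Section 2 defines the selector and states its properties. Section 3 gives the lower bounds, and Sect. 4 the conclusions. All proofs are in the Appendix.

## 2 Proposed selector

The selector estimates the distribution of $\widehat q_h(x)$, and also the distribution of a pilot that is as accurate as an estimator based on $n\log n$ observations. Both estimates are signed measures. They are very noisy at each $x$, but the noise averages out over $x$.

### 2.1 Signed weights on elemental fits

Fix $x$ and $h$, and call $[x-h,x+h]\cap[0,1]$ the window. Put $\sigma_h=(nh)^{-1/2}$ and

$$u_i=\frac{X_i-x}{h},\quad z_i=(1,u_i)^\top,\quad \xi_i(\theta)=-K(u_i)\,z_i\,\psi_\tau(Y_i-z_i^\top\theta),\quad \Psi(\theta)=h^{-1}\mathbb E\,\xi_1(\theta).$$

The map $\Psi$ has a local inverse $\Theta$, and the minimizer of (1) behaves like $\Theta(V)$ for a centred normal vector $V$ of size $\sigma_h$ (Lemmas 1–3). Expression (2) comes from linearizing $\Theta$. In our model $\Theta$ is only Lipschitz, so we estimate the distribution of $\Theta(V)$ directly.

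Take a subsample of expected size $n/4$, and put $m=nh/4$. Let $V$ be a symmetric random vector in $\mathbb R^2$ whose characteristic function $\varphi_V$ has compact support. For two observations in the window, let $\theta_{ij}$ be their elemental fit, defined by $z_i^\top\theta_{ij}=Y_i$ and $z_j^\top\theta_{ij}=Y_j$. Give it the real weight

$$w_{ij}=\frac{K(u_i)K(u_j)|u_i-u_j|}{(2\pi m)^2}\int_{\mathbb R^2}\varphi_V(t)\prod_{l\ne i,j}\Big(1-\frac{\mathrm i\,t^\top\xi_l(\theta_{ij})}{m}\Big)dt.\tag{4}$$

When the size of the subsample is Poisson, Lemma 4 shows that

$$\mathbb E\sum_{i<j}w_{ij}\,\phi(\theta_{ij})=\mathbb E\,\phi(\Theta(V))\tag{5}$$

for every bounded $\phi$ supported near $\Theta(0)$. The identity is exact, and we are free to choose $V$. The weights grow as $V$ becomes more concentrated, but a spread of order $\sigma_h/\sqrt{\log n}$ costs only a small power of $n$.

### 2.2 Selection rule

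Let $p$ be the probability density proportional to $(\sin t/t)^6$. It has a finite fourth moment. Its characteristic function $\chi$ is nonnegative and vanishes outside $(-6,6)$. Let $W$ have two independent coordinates with density $p$, and let $Z$ be an independent standard normal vector in $\mathbb R^2$. Put

$$\gamma=\eta/20,\qquad r_h=\sigma_h\log^2n,\qquad H_n=\mathcal H_n\cap n^{-3}\mathbb Z.$$

Assign the observations independently and uniformly to four subsamples $\mathcal D_0,\dots,\mathcal D_3$, and carry out the following steps.

1. *Preliminary fits.* For each $x$ and $h$, use $\mathcal D_0$ to compute a minimizer $\widetilde\theta$ of (1), its first coordinate $\widetilde a$, the number $N_0$ of observations in the window, and
$$\widehat\Sigma=\frac1m\sum_{\mathcal D_0}\xi_i(\widetilde\theta)\xi_i(\widetilde\theta)^\top,\qquad\lambda=\frac{12\|K\|_\infty}{m}\Big(\frac{N_0}{\gamma\log n}\Big)^{1/2}.$$

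2. *Working sparsity.* Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal blocks. In the block containing $x$, take the sample quantiles of orders $\tau\pm1/\log n$ of the responses in $\mathcal D_0$. Let $\widehat s(x)$ be their difference divided by $2/\log n$, as in Siddiqui (1960), or zero if the block is empty.

3. *Signed measures.* Let $a_{ij}$ be the first coordinate of $\theta_{ij}$, and let $\delta_a$ denote a unit mass at $a$. Form
$$\delta_{\widetilde a}+\sum_{i<j}w_{ij}\,\mathbb I(|\theta_{ij}-\widetilde\theta|\le r_h)\,(\delta_{a_{ij}}-\delta_{\widetilde a}).\tag{6}$$
Replace this measure by $\delta_{\widetilde a}$ if $N_0=0$ or if its total variation exceeds $n^{2\gamma}$. Call the result $\widehat\pi_{x,h}$ when it is computed from $\mathcal D_1$ with $V=\lambda W$. Call it $\widehat\nu_{x,h}$ when it is computed from $\mathcal D_2$ with $V=\sigma_h\widehat\Sigma^{1/2}Z+\lambda W$. Both have total mass one.

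4. *Pilot bandwidth.* Let $\widehat b$ minimize over $b\in H_n$ the function
$$\mathrm{CV}(b)=\frac4n\sum_{\mathcal D_3}\int\rho_\tau(Y_i-a')\,\widehat\pi_{X_i,b}(da').$$

5. *Final bandwidth.* Let $\widehat h$ minimize $M(h,\widehat b)$ over $h\in H_n$, where
$$M(h,b)=\frac4n\sum_{\mathcal D_3}\iint\big\{(a-a')^2-2\widehat s(X_i)\psi_\tau(Y_i-a')(a-a')\big\}\,\widehat\nu_{X_i,h}(da)\,\widehat\pi_{X_i,b}(da').$$

The estimator $\widehat q_{\widehat h}$ is then computed from the whole sample.

**Remark 1** The second term in $M$ is a one-step correction of the pilot, of the kind used in orthogonal losses (Foster and Syrgkanis 2023). If $f$ is continuous at the quantile, it removes the first-order effect of the pilot error. Otherwise it changes that effect by at most a constant factor.

### 2.3 Theoretical performance

The following conditions are assumed throughout.

- **C1** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.
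- **C2** $1/\kappa\le g\le\kappa$ on $[0,1]$.
- **C3** $f(y|x)\le\kappa$ everywhere, and $f(y|x)\ge1/\kappa$ when $|y-q(x)|\le1/\kappa$.
- **C4** $|q|\le\kappa$ and $|q(x)-q(x')|\le\omega(|x-x'|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.

Let $\mathcal P(\kappa,\omega)$ be the class of distributions satisfying C2–C4. Every continuous $q$ satisfies C4 for some $\kappa$ and $\omega$, and the selector uses neither of them. Define

$$\Omega(t)=\sup\big\{|f(y|x')-f(q(x)|x)|:\ x,x'\in[0,1],\ |x'-x|\le t,\ |y-q(x)|\le t\big\}.$$

Always $\Omega\le\kappa$. By compactness, $\Omega(0+)=0$ if $f$ is jointly continuous at every point of the graph of $q$.

**Theorem 1** *Assume C1–C4. There are constants $C_1,C_2,C_3$, depending only on $\tau,K,\eta,\kappa$, with the following property. Put*

$$t_n=C_1\Big\{\omega(n^{-\eta})+\frac1{\log n}\Big\},\qquad\mathcal E_n=C_2\Big\{\frac{R_n^*}{\sqrt{\log n}}+\Omega(t_n)\,R^*_{n,\log n}\Big\}.$$

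*For all large $n$, uniformly over $\mathcal P(\kappa,\omega)$,*

$$\mathbb P\big(R_n(\widehat h)\le R_n^*+\mathcal E_n\big)\ge1-\frac1n,\qquad\big(\mathbb E\|\widehat q_{\widehat h}-q\|^2\big)^{1/2}\le R_n^*+\mathcal E_n,$$

*and $\mathcal E_n\le C_3R^*_{n,\log n}$.*

The second term of $\mathcal E_n$ is a product, so it is enough that one of its factors be small.

**Corollary 1** *Under C1–C4, $\widehat h$ is asymptotically optimal in each of these cases:*

*(a) the distribution is fixed and $f$ is jointly continuous at every point of the graph of $q$;*

*(b) the distribution is fixed and $q$ is twice continuously differentiable on $[0,1]$;*

*(c) the distribution varies with $n$ in $\mathcal P(\kappa,\omega)$ and $R^*_{n,\log n}=o(R_n^*)$.*

Case (a) allows any continuous quantile function. After rescaling the covariate, it covers all the models simulated by Conde-Amboage and Sánchez-Sellero (2019), including their nondifferentiable Model 6. Case (b) allows the conditional density to be discontinuous everywhere, in both arguments.

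## 3 Limits of bandwidth selection

In this section $\widetilde h=\widetilde h_n$ is any selector with values in $\mathcal H_n$, possibly randomized. We assume C1 and take

$$\kappa\ge4/\min(\tau,1-\tau),\qquad\omega(t)\ge1/\log(e/t)\quad(0<t\le1),\tag{7}$$

so that the model is not too small.

**Theorem 2** *Assume C1 and (7). There is $c>0$ such that the following hold for every selector $\widetilde h$.*

*(a) There is a single distribution with uniform design, continuous $q$ and a density satisfying C3, for which*

$$\mathbb P\big(R_n(\widetilde h)\ge(1+c)R_n^*\big)\ge1/4\tag{8}$$

*for infinitely many $n$.*

*(b) If $L_n/\log n\to\infty$ and $L_n\le n$, there are distributions $P_n\in\mathcal P(\kappa,\omega)$ along which $R^*_{n,L_n}=o(R_n^*)$ and (8) holds for all large $n$.*

By part (a), conditions (a) and (b) of Corollary 1 cannot both be dropped. By part (b), the factor $\log n$ is sharp, both in (3) and in Corollary 1(c).

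For $0<\beta\le2$ and $Q>0$, let $\mathcal P_\beta$ consist of the distributions in $\mathcal P(\kappa,\omega)$ for which

$$\inf_{\bar q}\big\{\|q-\bar q\|+t^2\|\bar q''\|\big\}\le Qt^\beta,\qquad0<t\le1,\tag{9}$$

where $\bar q$ ranges over functions with a square integrable second derivative. Up to constants, (9) describes a Nikolskii ball when $\beta<2$ and a bound on the curvature when $\beta=2$.

**Theorem 3** *Assume C1, (7) and $\eta<\beta/(4\beta+2)$. Then*

$$\inf_{\widetilde h}\ \sup_{\mathcal P_\beta}\ \big\{\mathbb E R_n(\widetilde h)-R_n^*\big\}\asymp(n\log n)^{-\beta/(2\beta+1)}.$$

*The selector $\widehat h$, which does not use $\beta$ or $Q$, attains this order.*

## 4 Conclusions and extensions

A plug-in rule needs both the curvature and the sparsity. We have shown, under C1–C4, that asymptotic optimality needs only one of them, in the sense of Corollary 1, and that it can fail for every selector when both are absent. What can be guaranteed in all cases is an excess error of the order of the optimal error for $n\log n$ observations.

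The selector is meant to establish what is attainable. Its constants are conservative and we have not studied it numerically. We do not claim that the first term of $\mathcal E_n$ is sharp for smooth densities, where plug-in rules converge at polynomial rates. Densities that vanish or are unbounded at the quantile, and multivariate covariates, are not covered by our results.

## Appendix: Proofs

Constants $c,C>0$ depend only on $\tau,K,\eta,\kappa$ unless stated otherwise. All statements are for $n$ above a threshold that may also depend on $\omega$. Minimizers are chosen measurably. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly in the parameters. Polynomially many such events hold simultaneously w.h.p. For auxiliary random variables $A(x)$ we put $\|A\|_*^2=\int\mathbb EA(x)^2g(x)\,dx$.

A *Poisson sample* is an i.i.d. sample whose size is Poisson with mean $N$. We always have $n/4\le N\le n^2$. We use four standard tools.

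**T1** For integer $N$, the Poisson size equals $N$ with probability at least $c/\sqrt N$. So an event that holds w.h.p. for a Poisson sample also holds w.h.p. for a sample of size $N$.

**T2** (Bernstein's inequality) For a Poisson sample and bounded $\phi$, w.h.p.

$$\Big|\sum\phi(X_i,Y_i)-N\mathbb E\phi\Big|\le(N\mathbb E\phi^2)^{1/2}\log n+\|\phi\|_\infty\log^2n.$$

For given $h$, let $\phi$ be the indicator of the window or an entry of $\xi(\theta)$, $\xi(\theta)-\xi(\theta')$ or $\xi(\theta)\xi(\theta)^\top$. Then the bound $C\{(N\mathbb E\phi^2)^{1/2}\log n+\log^2n\}$ holds w.h.p. simultaneously for all $x$ and all $|\theta|,|\theta'|\le\kappa+1$. Indeed, when $(x,\theta,\theta')$ varies in a cube of side $n^{-5}$, the function $\phi$ lies between two bounded functions whose means differ by $O(n^{-4})$, by C1–C3. It suffices to apply the inequality to these polynomially many brackets.

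**T3** Suppose that $\Xi(x)$ depends only on the points of a Poisson sample with $|X_i-x|\le h$, and that $|\Xi(x)|\le e(x)$ for a nonrandom function $e$. Then w.h.p.

$$\Big|\int(\Xi-\mathbb E\Xi)g\Big|\le C\sqrt h\,\|e\|\log n.$$

To see this, cut $[0,1]$ into intervals $I_j$ of length $2h$. The integrals over alternate intervals are independent, and $\sum_j(\int_{I_j}eg)^2\le2\kappa h\|e\|^2$. Hoeffding's inequality gives the claim.

**T4** (Zhai 2018, Theorem 1.1) Take $N$ i.i.d. centred vectors in $\mathbb R^k$ with norm at most $b$. The quadratic Wasserstein distance between their sum and the centred normal vector with the same covariance is at most $5\sqrt k\,b\,(1+\log N)$.

### The exact MISE

Write $z=(1,u)^\top$ and extend $g$ by zero. Then

$$\Psi(\theta)=\int K(u)\,z\,\{F(z^\top\theta|x+hu)-\tau\}\,g(x+hu)\,du.$$

This map is Lipschitz and is the gradient of a convex function. Let $\mathcal B$ be the ball with centre $\theta_0=(q(x),0)^\top$ and radius $1/(4\kappa)$. For $\theta\in\mathcal B$, the line $z^\top\theta$ stays within $1/\kappa$ of $q$ on the window. The window covers $u\in[0,1]$ or $u\in[-1,0]$. Hence

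$$(\Psi(\theta)-\Psi(\theta'))^\top(\theta-\theta')\ge c|\theta-\theta'|^2,\qquad\theta,\theta'\in\mathcal B.\tag{10}$$

Since $|\Psi(\theta_0)|\le C\omega(h)$, there is $c_0>0$ such that $(\Psi(\theta)-v)^\top(\theta-\theta_0)>0$ on the boundary of $\mathcal B$ whenever $|v|\le c_0$. By convexity and (10), the equation $\Psi(\theta)=v$ then has exactly one solution $\Theta(v)$, and it lies in $\mathcal B$. For $|v|>c_0$ set $\Theta(v)=\Theta(c_0v/|v|)$. The map $\Theta$ is Lipschitz on $\mathbb R^2$.

Let $a(v)$ be the first coordinate of $\Theta(v)$, and put

$$\theta^*=\Theta(0),\qquad q_h(x)=a(0),\qquad B(h)=\|q_h-q\|.$$

From (10),

$$|\theta-\theta^*|\le C|\Psi(\theta)|\quad(\theta\in\mathcal B),\qquad\text{and in particular }\ |\theta_0-\theta^*|\le C\omega(h).\tag{11}$$

**Lemma 1** *(i) For every affine function $l$, with the integral taken over the window,*

$$|q_h(x)-q(x)|\le|l(x)-q(x)|+Ch^{-1}\int|q-l|.$$

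*(ii) $B(h)\le C(\|q-\bar q\|+h^2\|\bar q''\|)$ for every $\bar q$ as in (9).*

*(iii) Let $0<\lambda\le c_0/3$. Suppose that for each $x$ we have $\mathbb E(A(x)-q_h(x))^2\le C\lambda^2$, and $A(x)=a(V)$ on $\{|V|\le3\lambda\}$, where $V$ has density at least $c\lambda^{-2}$ on that disc. Then $\|A-q\|_*\asymp B(h)+\lambda$.*

*Proof* (i) Let $l_0$ be the least squares line of $q$ on the window. Least squares reproduces lines, so $|l_0-l|\le Ch^{-1}\int|q-l|$ on the window. The choice $l\equiv q(x)$ shows that the coefficient vector $\theta$ of $l_0$ belongs to $\mathcal B$. Also $|\Psi(\theta)|\le Ch^{-1}\int|q-l_0|\le Ch^{-1}\int|q-l|$. Now apply (11).

(ii) Take for $l$ the tangent to $\bar q$ at $x$, so that $|\bar q-l|\le h\int|\bar q''|$ on the window. Moving averages are bounded operators on $L_2$.

(iii) By (10) and the Lipschitz property of $\Psi$,

$$(\Theta(v')-\Theta(v))^\top(v'-v)\ge c|v'-v|^2\quad\text{for }|v|,|v'|\le c_0.$$

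For $|v|\le\lambda$ and $v'=v+(2\lambda,0)^\top$ this gives $a(v')-a(v)\ge c\lambda$. Hence $(a(v)-q(x))^2+(a(v')-q(x))^2\ge c\lambda^2$. Integrating over $v$ gives $\|A-q\|_*\ge c\lambda$. Finally, $|\|A-q\|_*-B(h)|\le C\lambda$. ∎

**Lemma 2** *For a Poisson sample and $h\in\mathcal H_n$, put $\sigma=(Nh)^{-1/2}$ and $S=-\sigma^2\sum\xi_i(\theta^*)$. W.h.p., for all $x$, every minimizer $\widehat\theta$ of (1) satisfies*

$$|S|+|\widehat\theta-\theta^*|\le C\sigma\log n,\qquad|\widehat\theta-\Theta(S)|\le C\sigma^{3/2}\log^2n.$$

*Proof* This is the usual Bahadur argument (Chaudhuri 1991), without the linearization of $\Psi$. The vector $\widehat\Psi(\theta)=\sigma^2\sum\xi_i(\theta)$ is a subgradient of $\sigma^2$ times (1). By T2, $|\widehat\Psi-\Psi|\le C\sigma\log n$ on $\mathcal B$. By (10), $\widehat\Psi(\theta)^\top(\theta-\theta^*)>0$ on a circle of radius $C'\sigma\log n$ around $\theta^*$. So all minimizers lie inside this circle.

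Almost surely no three observations are collinear, and therefore $|\widehat\Psi(\widehat\theta)|\le C\sigma^2$. Since $\mathbb E|\xi(\theta)-\xi(\theta^*)|^2\le Ch|\theta-\theta^*|$, T2 gives

$$|\widehat\Psi(\widehat\theta)+S-\Psi(\widehat\theta)|\le C\sigma^{3/2}\log^2n.$$

It remains to use $\widehat\theta=\Theta(\Psi(\widehat\theta))$. ∎

Let $\Sigma=h^{-1}\mathbb E\,\xi(\theta^*)\xi(\theta^*)^\top$. Its eigenvalues lie in $[c,C]$, because $|\psi_\tau|\ge\min(\tau,1-\tau)$. Define

$$\bar R_N(h)=\big\|a\big((Nh)^{-1/2}\Sigma^{1/2}Z\big)-q\big\|_*.$$

**Lemma 3** *Uniformly over integers $N\in[n,n^2]$ and $h\in\mathcal H_n$,*

$$R_N(h)=\bar R_N(h)\{1+O(n^{-c})\}\asymp B(h)+(Nh)^{-1/2}.\tag{12}$$

*For a sample of size $N$, w.h.p. $\|\widehat q_h-q\|=R_N(h)\{1+O(n^{-c})\}$. Moreover, $\min_{H_n}R_N=\{1+O(n^{-c})\}\inf_{\mathcal H_n}R_N$.*

*Proof* Lemma 1(iii) gives $\bar R_N(h)\asymp B(h)+\sigma$. Consider a Poisson sample, and let $S'=S\,\mathbb I(|S|\le C\sigma\log n)$. By Lemma 2, w.h.p.

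$$\|\widehat q_h-q\|=\|a(S')-q\|+O(n^{-c}\sigma).$$

The function $\Xi=(a(S')-q)^2-(q_h-q)^2$ is bounded by $C\sigma\log n\,(|q_h-q|+\sigma\log n)$. So T3 gives, w.h.p.,

$$\|a(S')-q\|^2=\|a(S')-q\|_*^2+O\big(\sqrt h\log^3n\;\bar R_N(h)^2\big).$$

We next compare $S'$ with a normal vector. The second moment of $S-S'$ is $O(n^{-D})$ for every $D$. The summands of $S$ are centred, so replacing their Poisson number by $N$ changes $S$ by at most $C\sigma N^{-1/4}$ in root mean square. By T4, the resulting sum is within Wasserstein distance $C\sigma^2\log n$ of $\sigma\Sigma^{1/2}Z$. Since $a$ is Lipschitz, $\|a(S')-q\|_*=\bar R_N(h)+O(n^{-c}\sigma)$.

Thus $\|\widehat q_h-q\|=\bar R_N(h)\{1+O(n^{-c})\}$ w.h.p., and by T1 this also holds for sample size $N$. As $\|\widehat q_h-q\|\le N+\kappa$, taking expectations gives (12).

Finally, let $|h-h'|\le n^{-3}$, so that $|h'/h-1|\le n^{-2}$. Write the integrals in the variable $x+hu$. Since $K$ and $F(\cdot|x)$ are Lipschitz, passing from $h$ to $h'$ changes $\Psi$ on $\mathcal B$ by $O(n^{-2})$. By (10) the same holds for $\Theta$, and then for $\Sigma$. So $\bar R_N$ changes by a factor $1+O(n^{-c})$. ∎

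In particular, (12) implies

$$c\,R_n^*/\sqrt{\log n}\le R^*_{n,\log n}\le C\,R_n^*.\tag{13}$$

### Derivation of (5)

**Lemma 4** *Identity (5) holds for a Poisson sample of mean $n/4$ and every bounded measurable $\phi$ that vanishes outside $\Theta(\{|v|<c_0\})$.*

*Proof* For a Poisson sample of mean $N$ and a bounded complex function $\zeta$,

$$\mathbb E\prod_l\{1+\zeta(X_l,Y_l)\}=\exp(N\,\mathbb E\zeta).$$

Hence, for fixed $\theta$, the product $\prod_l(1-\mathrm it^\top\xi_l(\theta)/m)$ has mean $\exp(-\mathrm it^\top\Psi(\theta))$. By Fourier inversion, its integral against $(2\pi)^{-2}\varphi_V$ has mean $p_V(\Psi(\theta))$, where $p_V$ is the density of $V$.

The weights grow at most exponentially in the sample size, so all the sums are integrable. By the Mecke formula (Last and Penrose 2018, Chap. 4), the expected sum over ordered pairs is $(n/4)^2$ times the expected summand for two independent observations, with the remaining points forming an independent Poisson sample. The left side of (5) is therefore

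$$\frac1{2h^2}\,\mathbb E\big[K(u_1)K(u_2)\,|u_1-u_2|\,p_V(\Psi(\theta_{12}))\,\phi(\theta_{12})\big].$$

Change variables from $(Y_1,Y_2)$ to $\theta=\theta_{12}$, with Jacobian $|u_1-u_2|$. With $k_\theta(u)=K(u)f(z^\top\theta|x+hu)g(x+hu)$, we obtain

$$\int\Big\{\frac12\iint(u_1-u_2)^2k_\theta(u_1)k_\theta(u_2)\,du_1du_2\Big\}\,p_V(\Psi(\theta))\,\phi(\theta)\,d\theta.$$

The term in braces is the determinant of $\int zz^\top k_\theta(u)\,du$. This matrix is the weak derivative of the Lipschitz map $\Psi$, and hence its derivative almost everywhere. Since $\Psi$ is injective on $\mathcal B$, the substitution $v=\Psi(\theta)$ gives $\int p_V(v)\phi(\Theta(v))\,dv$. ∎

### Proof of Theorem 1

By T1, it suffices to analyse $\widehat h$ for a Poisson sample of mean $n$. The subsamples are then independent Poisson samples of mean $n/4$.

*The preliminary quantities.* By T2 and Lemma 2, w.h.p. the following hold for all $x$ and all $h\in H_n$:

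$$|\widetilde\theta-\theta^*|+|\widehat\Sigma-\Sigma|\le C\sigma_h\log n,\qquad\tfrac34\le N_0/\mathbb EN_0\le\tfrac54,\qquad\lambda\asymp\sigma_h/\sqrt{\log n}.\tag{14}$$

Here we used that $h^{-1}\mathbb E\,\xi(\theta)\xi(\theta)^\top$ is Lipschitz in $\theta$.

Each block in step 2 contains at least $c\sqrt n$ points w.h.p. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of their responses is w.h.p. within $n^{-1/5}$ of the distribution function of $Y$ given the block. For $C_1$ large, the quantiles of the latter with orders within $2/\log n$ of $\tau$ lie within $t_n$ of $q(x)$. On that range its density is at least $1/\kappa$ and is within $\Omega(t_n)$ of $f(q(x)|x)$. Hence w.h.p.

$$0\le\widehat s(x)\le C,\qquad|\widehat s(x)f(y|x)-1|\le C\{\Omega(t_n)+n^{-1/6}\}\quad\text{for }|y-q(x)|\le t_n.\tag{15}$$

From now on we condition on a subsample $\mathcal D_0$ satisfying (14) and (15).

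For either choice of $V$ in step 3, consider the variable that equals $a(V)$ if $|\Theta(V)-\widetilde\theta|\le r_h$, and $\widetilde a$ otherwise. Call it $A'_h(x)$ when $V=\lambda W$, and $A_h(x)$ for the other choice. We take the variables $A$ and $A'$ independent.

**Lemma 5** *Uniformly over measurable $\phi$ with $|\phi|\le1$, and for every $D$,*

$$\mathbb E\int\phi\,d\widehat\nu_{x,h}=\mathbb E\phi(A_h(x))+O(n^{-D}),\qquad\mathbb E\int\phi\,d\widehat\pi_{x,h}=\mathbb E\phi(A'_h(x))+O(n^{-D}).$$

*Moreover,*

$$\|A_h-q\|_*=R_n(h)\{1+O(1/\sqrt{\log n})\},\qquad\|A'_h-q\|_*\asymp R_{\lceil n\log n\rceil}(h).\tag{16}$$

*Proof* For the measure (6), the first two formulas hold with no error, by Lemma 4. We must bound the effect of the replacement in step 3.

Let $N_1$ be the number of points of the subsample in the window. On the support of $\varphi_V$ we have $|t|^2\le72/\lambda^2$. Also $|\xi_l|^2\le2\|K\|_\infty^2$, and $|1-\mathrm ir|\le e^{r^2/2}$ for real $r$. By the definition of $\lambda$,

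$$|w_{ij}|\le C(m\lambda)^{-2}\,n^{\gamma N_1/(2N_0)}.$$

A pair contributes to (6) only if both of its points lie in the window and satisfy $|Y_i-z_i^\top\widetilde\theta|\le2r_h$. By T2, w.h.p. there are at most $Cmr_h$ such points, and $N_1\le2N_0$. The total variation of (6) is then at most

$$1+C(r_h/\lambda)^2n^\gamma\le Cn^\gamma\log^5n<n^{2\gamma}.$$

So w.h.p. no replacement occurs. In every case the total variation is at most $1+CN_1^2n^{\gamma N_1/(2N_0)}$. This has second moment at most $n^C$, because $N_1$ is Poisson with mean at most $2N_0$ and $N_0\ge cn^\eta$. The Cauchy–Schwarz inequality gives the first claim.

Now let $A$ denote either $A_h(x)$ or $A'_h(x)$. By (14), $A=a(V)$ when $|V|\le cr_h$, and $|A-a(V)|\le C|V|$ otherwise. Therefore

$$\mathbb E(A-a(V))^2\le C\,\mathbb E|V|^4/r_h^2.$$

For $A'_h$ this is at most $C\lambda^2$. Apply Lemma 1(iii) with the infimum of $\lambda$ over $x$, noting that $p$ is bounded away from zero on $[-3,3]$, and then apply (12). For $A_h$ the bound is $C\sigma_h^2/\log^4n$. By (14), $V$ differs from $\sigma_h\Sigma^{1/2}Z$ by at most $C\sigma_h/\sqrt{\log n}$ in root mean square. Again (12) gives the result. ∎

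The next lemma shows that the noise in the signed measures is negligible after averaging. For $h,b\in H_n$ put

$$e(x)=|q_h(x)-q(x)|+|q_b(x)-q(x)|+2r_h+2r_b.$$

On the range $|a-q_h(x)|\le2r_h$, $|a'-q_b(x)|\le2r_b$, we have $|a-q(x)|+|a'-q(x)|\le e(x)\le t_n$. This range contains the supports of $\widehat\nu_{x,h}$, $\widehat\pi_{x,b}$, $A_h(x)$ and $A'_b(x)$.

**Lemma 6** *Let $\mathcal L(x,y,a,a')$ be a function determined by $\mathcal D_0$, and let $\bar{\mathcal L}(x,a,a')$ be its mean over $Y$ given $X=x$. Suppose that, on the range above, $|\mathcal L|\le Ce(x)$ and $\bar{\mathcal L}$ is Lipschitz in $(a,a')$ with constant $Ce(x)$. Then w.h.p.*

$$\Big|\frac4n\sum_{\mathcal D_3}\iint\mathcal L(X_i,Y_i,a,a')\,\widehat\nu_{X_i,h}(da)\widehat\pi_{X_i,b}(da')-\int\mathbb E\bar{\mathcal L}(x,A_h,A'_b)\,g\,dx\Big|\le Cn^{-\eta/4}\{R_n(h)+R_n(b)\}^2.$$

*Proof* We remove the three sources of randomness in turn.

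Given $\mathcal D_1$ and $\mathcal D_2$, each summand is bounded by $Cn^{4\gamma}e(X_i)$. By T2, replacing the normalized sum by $\int(\iint\bar{\mathcal L}\,d\widehat\nu\,d\widehat\pi)\,g$ costs at most $Cn^{4\gamma-1/2}\|e\|\log n$.

Next, given $\mathcal D_1$, let

$$\Xi(x)=\iint\{\bar{\mathcal L}(x,a,a')-\bar{\mathcal L}(x,q_h(x),a')\}\,\widehat\nu_{x,h}(da)\,\widehat\pi_{x,b}(da').$$

Since $\widehat\nu$ has mass one, the subtracted term does not depend on $\mathcal D_2$. We have $|\Xi(x)|\le Cn^{4\gamma}r_he(x)$ and $\sqrt h\,r_h=n^{-1/2}\log^2n$. By T3 and Lemma 5, replacing $\widehat\nu$ by the law of $A_h$ costs at most $Cn^{4\gamma-1/2}\|e\|\log^3n$.

The same argument, with $b$ in place of $h$, replaces $\widehat\pi$ by the law of $A'_b$.

Finally, (12) gives $\|e\|\le C\{R_n(h)+R_n(b)\}\log^2n$ and $n^{-1/2}\le Cn^{-\eta/2}R_n(h)$. Since $4\gamma=\eta/5$, the claim follows. ∎

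*The pilot bandwidth.* Apply Lemma 6 with $h=b$ and $\mathcal L=\rho_\tau(y-a')-\rho_\tau(y-q(x))$. By C3,

$$\bar{\mathcal L}=\int_{q(x)}^{a'}\{F(y|x)-\tau\}\,dy\asymp(a'-q(x))^2.$$

By (12) and (16), $R_n(b)\le C\sqrt{\log n}\,\|A'_b-q\|_*$, so the error in Lemma 6 is $o(\|A'_b-q\|_*^2)$. Thus w.h.p., for all $b\in H_n$,

$$\mathrm{CV}(b)-\frac4n\sum_{\mathcal D_3}\rho_\tau(Y_i-q(X_i))\asymp\|A'_b-q\|_*^2.$$

With (13), (16) and the last part of Lemma 3, this shows that the value $b=\widehat b$ satisfies

$$\|A'_b-q\|_*\le CR^*_{n,\log n},\qquad R_n(b)\le C\sqrt{\log n}\,R_n^*.\tag{17}$$

*The final bandwidth.* The integrand of $M$ satisfies the conditions of Lemma 6. Put

$$T_b(x)=A'_b(x)+\widehat s(x)\{\tau-F(A'_b(x)|x)\}.$$

Completing the square gives $\bar{\mathcal L}(x,A_h,A'_b)=(A_h-T_b)^2-(A'_b-T_b)^2$. Also $T_b-q=(A'_b-q)(1-\widehat s\bar f)$, where $\bar f$ is the average of $f(\cdot|x)$ between $q(x)$ and $A'_b(x)$.

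Lemma 6 holds simultaneously for all $h,b\in H_n$, so we may set $b=\widehat b$. By (15) and (17),

$$\|T_b-q\|_*\le C\{\Omega(t_n)+n^{-1/6}\}R^*_{n,\log n},\tag{18}$$

$$M(h,b)=\|A_h-T_b\|_*^2-\|A'_b-T_b\|_*^2+O\big(n^{-\eta/5}R_n(h)^2\big).$$

The middle term does not depend on $h$. Let $h^*$ minimize $R_n$ over $H_n$. From $M(\widehat h,b)\le M(h^*,b)$ we get

$$\|A_{\widehat h}-T_b\|_*\le\|A_{h^*}-T_b\|_*+Cn^{-\eta/10}R_n(\widehat h).$$

The triangle inequality and (16) now give

$$\Big(1-\frac C{\sqrt{\log n}}\Big)R_n(\widehat h)\le\Big(1+\frac C{\sqrt{\log n}}\Big)R_n(h^*)+2\|T_b-q\|_*.$$

By Lemma 3, (13) and (18), it follows that $R_n(\widehat h)\le R_n^*+\mathcal E_n$ w.h.p. T1 transfers this to sample size $n$.

By Lemma 3, w.h.p. $\|\widehat q_h-q\|\le\{1+O(n^{-c})\}R_n(h)$ for all $h\in H_n$. Since the estimator is truncated, the bound on $\mathbb E\|\widehat q_{\widehat h}-q\|^2$ follows after increasing $C_2$. The last statement of the theorem follows from (13) and $\Omega\le\kappa$. ∎

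### Proof of Corollary 1

Cases (a) and (c) follow from Theorem 1 and (13). We reduce (b) to (c). If $q$ is affine, then $B=0$ and (12) gives (c). Otherwise we show that

$$B(h)\ge ch^2,\qquad h\in\mathcal H_n,\tag{19}$$

where constants may now depend on $q$. Then $R_n^*\ge cn^{-2/5}$, while $R^*_{n,\log n}\le C(n\log n)^{-2/5}$ by Lemma 1(ii). Some care is needed, because irregular densities can make the bias vanish at particular points.

Take a closed interval $I\subset(0,1)$ on a neighbourhood of which $q''$ is bounded away from zero. For $x\in I$, (11) applied to the tangent line gives

$$\theta^*=(q(x),hq'(x))^\top+h^2(\alpha_1(x),\alpha_2(x))^\top$$

with $\alpha_1,\alpha_2$ bounded. Let $l_x$ be the line with coefficients $\theta^*$. On $[x-2h,x+2h]$ we have $|l_x-q|\le Ch^2$ and $|l_x'-q'|\le Ch$.

For $|x'-x|\le h$, the map $\Psi$ at $x'$, evaluated at the coefficients of $l_x$, is $O(h|x'-x|)$. This is because it vanishes when $x'=x$, the function $K(u)z$ is Lipschitz, and $F(l_x(t)|t)-\tau=O(h^2)$. By (11), the coefficients of $l_x$ and $l_{x'}$ at $x'$ differ by $O(h|x'-x|)$. Hence $\alpha_2$ is continuous and

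$$|\alpha_1(x)-\alpha_1(x')|\le C|x-x'|/h.\tag{20}$$

Put

$$G_t(r)=h^{-2}\{F(q(t)+h^2r|t)-\tau\}g(t),\qquad\Gamma(t,u)=G_t(-q''(t)u^2/2).$$

We have $G_t(0)=0$, and on bounded sets the difference quotients of $G_t$ lie in $[\kappa^{-2},\kappa^2]$. With $t=x+hu$, the equation $\Psi(\theta^*)=0$ reads

$$\int K(u)\,z\,G_t\big(\alpha_1+\alpha_2u-q''(t)u^2/2+o(1)\big)\,du=0,$$

uniformly in $x\in I$. The function $\Gamma$ has constant sign and $|\Gamma|\ge cu^2$, so the first coordinate gives $|\alpha_1|+|\alpha_2|\ge c$. The second coordinate gives

$$D(x)+w(x)\alpha_2(x)=O(|\alpha_1(x)|)+o(1),\qquad D(x)=\int K(u)\,u\,\Gamma(x+hu,u)\,du,$$

with $w(x)\ge c$. Since $\Gamma$ is bounded and even in its second argument, the integral of $D$ over any subinterval of $I$ is $O(h)$.

Suppose that $|\alpha_1|\le c'$ on a subinterval of length $C'h$, with $c'$ small. There $\alpha_2$ has constant sign and is bounded away from zero, and so the same holds for $D$. For $C'$ large this contradicts the bound on the integral of $D$. So every such subinterval contains a point where $|\alpha_1|>c'$. By (20), $\int_I\alpha_1^2\ge c$, which proves (19). ∎

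### Proofs of Theorems 2 and 3

The idea is to hide a fine oscillation in the conditional distribution function. A jump in the density makes the local mean of $q$ depend on the absolute value of this oscillation. That local mean determines the best bandwidth, and the data cannot reveal it.

*The distributions.* Let $d=\min(\tau,1-\tau)/4$. Let $f_0$ be the density taking the values $\tau-2d$, $2d$, $d$ and $1-\tau-d$ on $[-2,-1)$, $[-1,0)$, $[0,1]$ and $(1,2]$, respectively. Put $f_1=\mathbb I_{(1,2]}-\mathbb I_{[-2,-1)}$. For functions with $|\mu|\le1$ and $|\vartheta|\le d/2$, let $X$ be uniform and

$$f(y|x)=f_0(y-\mu(x))+\vartheta(x)f_1(y-\mu(x)).$$

Let $G(r)=2dr$ for $r<0$ and $G(r)=dr$ for $r\ge0$. Then

$$F(y|x)=\tau+G(y-\mu(x))-\vartheta(x)\quad(|y-\mu(x)|\le1),\qquad q=\mu+\frac{3\vartheta+|\vartheta|}{4d}.\tag{21}$$

By (7), C2 and C3 hold and $|q|\le\kappa$.

Fix an interval $I\subset[0,1]$. Fix also a background $(\mu_0,\vartheta_0)$ that vanishes on $I$ and whose quantile function $q_0$ has a Lipschitz derivative. We add a pair $(\mu_I,\vartheta_I)$ supported on $I$.

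Let $I_+$ be the union of the two outer quarters of $I$, and $I_-$ the rest. Let $\mu_I$ be the continuously differentiable function that vanishes outside $I$ and has $\mu_I''=\pm2\Lambda$ on $I_\pm$.

Let $\varphi\not\equiv0$ be smooth on $[0,1]$, antisymmetric about $1/2$, zero near $0$ and $1/2$, and with values in $[0,1]$ on $[0,1/2]$. Then $|\varphi|$ is also smooth. Divide $I_+$ into cells $[x_j,x_j+\Delta]$, and put

$$\vartheta_I(x)=\delta\,U_j\,\varphi((x-x_j)/\Delta)\quad\text{on cell }j,\qquad\vartheta_I=0\quad\text{elsewhere}.$$

With $c_1=e^{-5}/(4\int f_1^2/f_0)$ and a constant $C_4>0$, choose

$$\Delta\sim C_4(n\log n)^{-1/(2\beta+1)},\qquad\delta^2=\frac{c_1}{n\Delta\log n},$$

so that $\delta\asymp\Delta^\beta$. The number $\Lambda>0$ may depend on $n$. With $h_0=(\delta/\Lambda)^{1/2}$, we require

$$\|q_0''\|_\infty\le\Lambda|I|,\qquad\Lambda|I|^2\le1,\qquad\Delta\ge n^{-1+\eta},\qquad\Delta\log n=o(h_0),\qquad h_0=o(n^{-\eta}).\tag{22}$$

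*The priors.* Under the prior $\pm$, let $U_j=k\sin(T_j/k)$, where $k=\lceil\log n\rceil$ and the $T_j$ are independent with density $p(t)(1\pm\cos7t)$. Since $|U_j|\le k$,

$$|\vartheta_I(x)-\vartheta_I(x')|\le C\delta\log n\,\min(1,|x-x'|/\Delta)\le o(1)\,|x-x'|^{\beta/3}.\tag{23}$$

So all these distributions share a modulus of continuity, and Lemmas 1–3 apply to them uniformly.

**Lemma 7** *There are $c_2,\ell_0>0$, not depending on $I$ or on the background, such that the following holds. Let $|I|\le\ell_0$ and assume (22). For every selector $\widetilde h$ and all large $n$, there are values $|U_j|\le k$, with the average of $U_j^2$ at most $C$, for which*

$$R_n^*\asymp\delta|I|^{1/2},\qquad\mathbb P\big(R_n(\widetilde h)\ge(1+2c_2)R_n^*\big)\ge1/3.$$

*Proof* **Step 1: moments.** The characteristic function of $T_j$ is $\chi(t)\pm\{\chi(t-7)+\chi(t+7)\}/2$. The two versions agree on $[-1,1]$. For $l\le k$, the power $U_j^l$ is a trigonometric polynomial in $T_j$ with frequencies in $[-1,1]$. So the first $k$ moments of $U_j$ are the same under both priors. On the other hand, the formula $|r|=\pi^{-1}\int(1-\cos tr)t^{-2}dt$ gives

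$$\mathbb E_-|T_j|-\mathbb E_+|T_j|=\frac1\pi\int\frac{\chi(t-7)+\chi(t+7)}{t^2}\,dt>0.$$

By (21), $q=q_0+\mu_I+\delta\zeta$, where $\zeta=(3\vartheta_I+|\vartheta_I|)/(4d\delta)$. The averages of $\zeta$ and $\zeta^2$ over cell $j$ are fixed positive multiples of $|U_j|$ and $U_j^2$. We have $|U_j|\le|T_j|$, $U_j\to T_j$ as $n\to\infty$, and $\mathbb ET_j^4<\infty$.

Hence, on a set of prior probability tending to one, the averages of $\zeta$ and $\zeta^2$ over $I_+$ are $m_\pm+o(1)$ and $v_\pm+o(1)$. Here $m_+\ne m_-$ are positive constants and $v_\pm\ge m_\pm^2$. Call the values of $(U_j)$ in this set *typical*.

**Step 2: the priors cannot be distinguished.** Condition on the design. W.h.p. every cell contains at most $2n\Delta$ points. Within a cell, the likelihood ratio of $U_j=r$ against $U_j=0$ is

$$L_r=\prod_i\{1+\delta r\varphi_i\,(f_1/f_0)(Y_i-\mu(X_i))\},\qquad\varphi_i=\varphi((X_i-x_j)/\Delta).$$

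Under $U_j=0$,

$$\mathbb E(L_rL_{r'})=\prod_i\Big(1+\delta^2rr'\varphi_i^2\int f_1^2/f_0\Big)=\sum_le_l\,(rr')^l,\qquad0\le e_l\le\frac1{l!}\Big(\frac{e^{-5}}{2\log n}\Big)^l.$$

Use $l!\ge(k/e)^l$ for $l>k$, and $k\le2\log n$. The squared $L_2$ distance between the two mixed likelihood ratios is then

$$\sum_{l>k}e_l\,(\mathbb E_+U_j^l-\mathbb E_-U_j^l)^2\le4\sum_{l>k}e^{-4l}\le Cn^{-4}.$$

The cells are independent and there are at most $n$ of them. So the total variation distance between the two mixture distributions of the sample tends to zero.

**Step 3: the bias.** Fix typical values under the prior $\pm$. Let $h\in\mathcal H_n$ with $h\ge\Delta\sqrt{\log n}$, and put $w=\Lambda h^2/\delta$. Define $k_+>0>k_-$ by

$$\int K(u)G(k_+-u^2)\,du=0,\qquad\int K(u)G(k_-+u^2)\,du=0.$$

Suppose that the window of $x$ has length $2h$ and lies in $I_+$. Take $\theta=(\mu(x)+k_+\Lambda h^2,\ h\mu'(x))^\top\in\mathcal B$. By (21), the symmetry of $K$ and the positive homogeneity of $G$,

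$$\Psi(\theta)=-\int K(u)\,z\,\vartheta_I(x+hu)\,du.$$

The function $\vartheta_I$ integrates to zero on each cell and $K(u)z$ is Lipschitz. So this vector is bounded by $C\Delta h^{-2}\int_{|t-x|\le2h}|\vartheta_I(t)|\,dt$. As a function of $x$, this bound has $L_2$ norm $O(\delta\Delta/h)=o(\delta)$. By (11), at these points

$$q_h-q=\delta(k_+w-\zeta)$$

up to a function of norm $o(\delta)$. Similarly, $q_h-q=\delta k_-w$ when the window lies in $I_-$.

Elsewhere we use Lemma 1(i) with the tangent to $q_0+\mu_I$. The remaining points within distance $h$ of $I$ have total length $O(h)$, and there $|q_h-q|\le C\delta(w+\log n)$. Farther from $I$, (22) gives $|q_h-q|\le C\delta w|I|$.

Define

$$\Phi_\pm(w)^2=\tfrac12\big\{(k_+w-m_\pm)^2+v_\pm-m_\pm^2+k_-^2w^2\big\}.$$

Then $\Phi_\pm(w)\ge c(1+w)$ for $w\ge0$. Writing $\|\cdot\|_I$ for the $L_2$ norm on $I$, we have shown that, uniformly in such $h$,

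$$\|q_h-q\|_I=\delta|I|^{1/2}\Phi_\pm(w)\{1+o(1)\},\qquad B(h)\le\|q_h-q\|_I\{1+C|I|^{1/2}+o(1)\}.\tag{24}$$

The functions $\Phi_\pm$ are minimized at the distinct positive points

$$w_\pm=k_+m_\pm/(k_+^2+k_-^2).$$

**Step 4: the risk.** By (22), the bandwidth $h=h_0\sqrt{w_\pm}$ belongs to $\mathcal H_n$ and has $\sigma_h=o(\delta)$. Since $\bar R_n(h)\le B(h)+C\sigma_h$, relations (12) and (24) give

$$R_n^*\le\delta|I|^{1/2}\Phi_\pm(w_\pm)\{1+C|I|^{1/2}+o(1)\}.$$

Conversely, restricting the integral to $I$ gives $\bar R_n(h)\ge\|q_h-q\|_I-C|I|^{1/2}\sigma_h$, and $\sigma_h\le C\bar R_n(h)$. So for $h\ge\Delta\sqrt{\log n}$,

$$R_n(h)\ge\delta|I|^{1/2}\Phi_\pm(w)\{1-C|I|^{1/2}-o(1)\}.$$

For smaller $h$ we have $R_n(h)\ge c\sigma_h\ge c\delta(\log n)^{1/4}$.

If $\ell_0$ and $c_2$ are small enough, it follows that $R_n^*\asymp\delta|I|^{1/2}$, and that

$$R_n(h)\ge(1+2c_2)R_n^*\quad\text{whenever }|w-w_\pm|\ge|w_+-w_-|/2.$$

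Consider the test that chooses the sign for which $w_\pm$ is nearest to $\Lambda\widetilde h^2/\delta$. By Step 2, it errs with probability at least $1/2-o(1)$ under one of the two mixtures. Hence it errs with probability at least $1/3$ for some typical values. ∎

*Proof of Theorem 3.* By Lemma 1(ii), $B(h)\le CQh^\beta$ on $\mathcal P_\beta$. Taking $h=(n\log n)^{-1/(2\beta+1)}$ in (12) gives $R^*_{n,\log n}=O((n\log n)^{-\beta/(2\beta+1)})$. The upper bound follows from Theorem 1, since $R_n$ is bounded on $\mathcal H_n$ by (12).

For the lower bound take a zero background, $|I|=\ell_0$ and $\Lambda=\log^{-4}n$. Then $h_0\asymp\Delta^{\beta/2}\log^2n$, and (22) holds because $\beta\le2$ and $\eta<\beta/(4\beta+2)$. By (7) and (23), the distributions in Lemma 7 satisfy C4 for large $n$. They also satisfy $\|\zeta\|\le C$ and $\|\zeta''\|\le C\Delta^{-2}$. Choosing $\bar q=\mu_I$ or $\bar q=q$ bounds the left side of (9) by

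$$C\delta\min(1,t^2/\Delta^2)+2\Lambda t^2\le(C\delta\Delta^{-\beta}+2\Lambda)\,t^\beta.$$

This is at most $Qt^\beta$ if $C_4$ and $n$ are large. Lemma 7 then gives $\mathbb ER_n(\widetilde h)-R_n^*\ge c\delta$, and $\delta\asymp(n\log n)^{-\beta/(2\beta+1)}$. ∎

*Proof of Theorem 2(b).* Use the same distributions with $\beta=1$. They satisfy (8), $R_n^*\asymp\delta$ and $\|q''\|\le C\delta\Delta^{-2}$. The bandwidth $h=\Delta(\log n/L_n)^{1/5}$ belongs to $\mathcal H_n$. Lemma 1(ii) and (12) give

$$R^*_{n,L_n}\le C\delta(\log n/L_n)^{2/5}=o(R_n^*).\qquad∎$$

*Proof of Theorem 2(a).* Start from the zero background and apply Lemma 7 repeatedly, with $\beta=1$. At stage $j$, the background is the distribution built so far. Take

$$I_j=[\ell_j,2\ell_j],\qquad\ell_j<\ell_{j-1}/4,\qquad\Lambda=\ell_j^{-3/2}.$$

If $\ell_j$ is small enough, (22) holds, since $h_0\asymp(n\log n)^{-1/6}$ and $\eta<1/6$. Choose $n_j>n_{j-1}$ so large that Lemma 7 applies and $\sup_{I_j}|q|\le\ell_j^{1/2}$, and add the resulting perturbation.

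All later stages change the distribution and its quantile function only on $\{X\le2\ell_{j+1}\}$. At sample size $n_j$ the loss is bounded and $R^*_{n_j}>0$. So if $\ell_{j+1}$ is small enough, these changes have an arbitrarily small effect on the law of $\widetilde h_{n_j}$, and on $R_{n_j}(h)$ uniformly in $h$. We choose it so that (8) is preserved at $n=n_j$ with $c=c_2$.

The limiting distribution has the form (21). Its quantile function is continuous, including at $0$, because $\sup_{I_j}|q|\to0$. It satisfies (8) at every $n_j$. ∎
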